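# Lower Bounds for Composite Step Methods in Optimal Control of a Quasilinear Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the heat equation with conductivity $cy^2+d$, for smooth compactly supported data, nonzero initial mass and sufficiently large fixed $c$. A composite step method, run in function space from zero, needs at least of order $d^{-1/2}/\log(1/d)$ outer iterations to reach a fixed accuracy as $d\to0$. This holds for every damping strategy whose computed quantities are polynomially bounded in $1/d$. The linear systems may be solved exactly. They may also be solved by any number of projected conjugate gradient iterations, if the tolerances are at most polynomially small and the reduced Hessians are uniformly positive. Methods that solve only linearized state equations need order $d^{-1}/\log(1/d)$ steps. Both exponents are optimal within a general class of linearization methods, for the task of approximating a feasible state whose cost does not exceed that of the zero control.

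**AMS MSC 2020:** 49M37, 90C55, 65Y20, 35K59

**Keywords:** optimization with PDEs, composite step methods, lower bounds, conjugate gradients, porous medium equation

## 1. Introduction

On the rectangle $\Omega=(0,3)\times(0,1)$, with $Q=(0,1)\times\Omega$, we consider the problem

$$
\min\ f(y,u)=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\alpha2\|u\|_{L^2(Q)}^2\quad\text{s.t.}\quad y_t-\Delta\Phi(y)=u,\quad y(0)=y_0, \tag{1}
$$

with homogeneous Dirichlet conditions. Here $\Phi(y)=dy+cy^3/3$, so the conductivity is $\kappa(y)=\Phi'(y)=cy^2+d$. Throughout, $\alpha>0$ and $y_0,y_d\in C_c^\infty(\Omega)$ with $\int_\Omega y_0\ne0$ are fixed, while $c\ge1$ and $d\in(0,1]$ vary.

A problem of this form is the first test case of Schaller, Schiela and Stöcklein [12]. They combine the composite step method of [8] with a projected preconditioned conjugate gradient (PPCG) solver and adaptive termination criteria, and prove local superlinear convergence. They do not estimate the length of the preceding damped phase. Their Table 1 reports $4$, $7$, $38$ and $144$ outer iterations for $c=1/d=1,10,10^2,10^3$. One may hope that better damping or better termination criteria would remove such growth.

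We show that the linearization itself is an obstruction. Where the iterate is nearly zero, the linearized equation has conductivity $d$. One solve can therefore enlarge the heated region only by about $\sqrt d$, whereas the true state spreads over a distance of order one. Without adjoint solves, the advances must also share the available time, and $n$ solves cover only about $\sqrt{nd}$. For large fixed $c$, starting from zero and with polynomially bounded quantities, we obtain the following orders for the number of solves needed to approximate a feasible state that is no worse than the uncontrolled one.

| Admitted solves | Lower bound (Theorem 5.3) | Upper bound (Section 6) |
|---|---|---|
| state, adjoint and saddle point systems | $d^{-1/2}/\log(1/d)$ | $d^{-1/2}$ |
| state equations only | $d^{-1}/\log(1/d)$ | $d^{-1}\log(1/d)$ |

Newton's method is known to have difficulties with degenerate diffusion. These have motivated changes of variables [2] and stabilized linearizations such as the L-scheme [7]. Mesh-dependent iteration counts of active set methods are studied in [10], and the limit that locality places on conjugate gradients is examined in [11]. Lower bounds in optimization usually rest on specially constructed chain functions that release one coordinate per step, see [3, 9] and, for Gauss–Newton methods, [13]. Our argument follows that pattern, but the problem is given and there is no mesh. Moreover, a single solve in general produces a function of full support. We therefore replace supports by exponentially weighted estimates in the manner of Agmon [1]. We are not aware of earlier lower bounds of this kind for SQP methods applied to (1).

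Inexact steps cause the main difficulty. Every PPCG iteration contains two PDE solves, so a long inner run might transport information much farther than an exact solve. We prove that, for uniformly positive reduced Hessians, its range is governed by the logarithm of the tolerance, whatever the number of iterations. This yields a bound on the *outer* iterations of the method in [12] (Theorem 7.2), which is our main goal.

## 2. Definition of Linearization Methods

In this section we fix the linear problems that a method may solve. The norm and scalar product of $L^2(Q)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Constants $C$ depend only on $\alpha,y_0,y_d$ and may change from line to line.

### 2.1. Feasible states

A pair $(y,u)$ is *feasible* if it satisfies the state equation with

$$
u\in L^2(Q),\qquad y,\Phi(y)\in L^2(0,1;H_0^1),\qquad y_t\in L^2(0,1;H^{-1}).
$$

Let $\mathcal S$ be the space of smooth functions on $[0,1]\times\mathbb R^2$ that are odd under reflection in each side of $\Omega$. These functions are periodic in space. By classical parabolic theory [6] and the maximum principle, the control $u=0$ has a state $y^\circ\in\mathcal S$ with $|y^\circ|\le Y:=\max|y_0|$. We set

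$$
\mathcal Y=\{y:\ (y,u)\text{ is feasible and } f(y,u)\le f(y^\circ,0)\text{ for some }u\}.
$$

This set contains every globally optimal state.

A method may work with $\Phi(s)=ds+c\psi(s)$, where $\psi$ is any smooth, odd, nondecreasing function that equals $s^3/3$ on $[-Y,Y]$. We use this freedom only in Section 6. The set $\mathcal Y$ always refers to the cubic.

### 2.2. Linear subproblems

For $y,p\in\mathcal S$ and $\vartheta\in[0,1]$ define

$$
\begin{aligned}
Av&=v_t-\Delta(\kappa(y)v),\qquad A^*q=-q_t-\kappa(y)\Delta q,\\
Nv&=v-\vartheta\alpha\nabla\cdot(\kappa(y)\nabla v)-(1-\vartheta)\kappa'(y)v\Delta p .
\end{aligned}
$$

For $\vartheta=1$, $N$ is the state block of the scalar product in [12, Section 7.1]. For $\vartheta=0$ it is the state block of the Hessian of the Lagrangian.

Let $S$ and $S^*$ invert $A$ and $A^*$ with zero initial and terminal values, respectively. They map $\mathcal S$ to itself and are adjoint in $L^2(Q)$. Testing $Av=w$ with $(-\Delta)^{-1}v$ and using $\kappa\ge d$ gives

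$$
\|Sw\|\le Cd^{-1}\|w\|. \tag{2}
$$

The saddle point systems have the form

$$
Nv+A^*q=g_y,\qquad \alpha w-q=g_u,\qquad Av-w=g_p,\qquad v(0)=v_0,\quad q(1)=0. \tag{3}
$$

If $A\bar v=g_p$ and $\bar v(0)=v_0$, then (3) reduces to $Hw=b$, where

$$
H=I+\alpha^{-1}S^*NS,\qquad b=\alpha^{-1}\big(g_u+S^*(g_y-N\bar v)\big).
$$

The reduced Hessian $H$ is bounded and self-adjoint on $L^2(Q)$. For a real polynomial $\pi$ we define an *inexact solution* of (3) by

$$
w=\pi(H)b,\qquad v=\bar v+Sw,\qquad q=\alpha w-\pi(1)g_u. \tag{4}
$$

PPCG iterates have this form, see Lemma 7.1. With $\theta_j$ the zeros of $1-z\pi(z)$, counted with multiplicity, the *effective length* of $\pi$ is

$$
\ell(\pi)=\sum_j\log(1+1/|\theta_j|).
$$

Bernoulli's inequality gives $|1-z\pi(z)|\le e^{|z|\ell(\pi)}$ for $|z|\ge1$. Hence

$$
|\pi(z)|\le2e^{|z|\ell(\pi)}\qquad(|z|\ge1). \tag{5}
$$

**Definition 2.1.** Let $R\ge2$. An *$R$-bounded linearization method* maintains a list of functions in $\mathcal S$, initially empty.

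A function is *available* if it is a linear combination of list entries with coefficients of modulus at most $R$. A *source* is a linear combination, with coefficients whose moduli sum to at most $R$, of expressions

$$
y_d,\quad v,\quad v_t,\quad \Delta\Phi(y),\quad \Delta(\kappa(y)v),\quad \kappa(y)\Delta v,\quad \nabla\cdot(\kappa(y)\nabla v),\quad \kappa'(y)v\Delta p
$$

with available $y,p,v$.

For each *solve*, the method chooses available $y,p,g_u$, sources $g_y,g_p$, a number $\vartheta\in[0,1]$ and $v_0\in\mathbb Ry_0$. It then appends one of the following to the list:

- **(S1)** the solution of $Av=g_p$, $v(0)=v_0$, provided $\|v\|\le R$;
- **(S2)** $q=S^*g_y$, provided $\|q\|\le R$;
- **(S3)** the components of a solution of (3), provided $\|v\|,\|w\|\le R$;
- **(S4)** the components of an inexact solution (4), provided $\|v\|,\|w\|,\|b\|\le R$.

With $\Lambda=Rc/d$, the *work* of $n$ solves is

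$$
W=n\log\Lambda+\sum\ell(\pi),
$$

where the sum runs over the solves of type (S4).

All scalars and polynomials may be chosen with full knowledge of the problem. No bound on derivatives of the iterates is required.

## 3. Localization of Exact Solves

We now derive weighted estimates in regions where the point of linearization is small.

### 3.1. Scaling and weights

Fix $x_*\in\Omega$ and a length $L\le\sqrt d$. We pass to $\xi=(x-x_*)/L$, measure time in units of $L^2/d$, and multiply all functions by $\sqrt{c/d}$. Sources receive the additional factor $L^2/d$. The time interval becomes $[0,T]$ with $T=d/L^2$, and the cubic nonlinearity takes the form with $c=d=1$. The source expressions keep their form, except that $y_d$ and $v$ carry the factor $L^2/d\le1$.

With a small parameter $\gamma>0$, we use two scalings:

$$
\begin{array}{lll}
\text{general case:}& L=\sqrt d,& \phi=(1+\gamma^2|\xi|^2)^{1/2},\\[2pt]
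\text{forward case:}& L=C_*d/c,& \phi=(1+\gamma^2|\xi|^2)^{1/2}+t.
\end{array}
$$

The constant $C_*$ is chosen in Section 5. The forward case is used only for solves of type (S1). Put

$$
D_r=\{(t,\xi)\in[0,T]\times\mathbb R^2:\phi<r\},\qquad \zeta=(e^{r-\phi}-1)_+,\qquad \eta=\zeta^3 .
$$

We consider only those $r$ for which $D_r$ lies over $\Omega$ and does not meet the supports of $y_0$ and $y_d$. The symbol $\|v\|$ continues to denote the norm of the unscaled function, so that

$$
\|v\|_{L^2(D_r)}\le\sqrt c\,L^{-2}\|v\|\le\Lambda^C\|v\|. \tag{6}
$$

Let $\mathcal Z=L^\infty(0,T;H^2(\mathbb R^2))\cap L^2(0,T;H^3(\mathbb R^2))$ and $\mathcal F=L^2(0,T;H^1(\mathbb R^2))$. The Sobolev embedding and product inequalities give, uniformly in $T$,

$$
\|a\|_\infty\le C\|a\|_{\mathcal Z},\qquad \|av\|_{\mathcal Z}\le C\|a\|_{\mathcal Z}\|v\|_{\mathcal Z},\qquad \|ag\|_{\mathcal F}\le C\|a\|_{\mathcal Z}\|g\|_{\mathcal F}. \tag{7}
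$$

For smooth $v$, let $\|v\|_{\mathcal Z,r}$ be the infimum of the $\mathcal Z$-norms of functions that agree with $v$ on $D_r$. We define

$$
|v|_r=\|\eta v\|_{\mathcal Z}+\|\eta v_t\|_{\mathcal F}+\|v\|_{L^2(D_r)},\qquad [v]_r=|v|_r+\|v\|_{\mathcal Z,r}.
$$

**Lemma 3.1.** *For sufficiently small $\gamma$ and smooth $v$, with $C$ independent of $\gamma,r,T$,*

$$
\|\Delta(\eta v)-\eta\Delta v\|_{\mathcal F}\le C\gamma\big(\|\eta v\|_{\mathcal Z}+\|v\|_{L^2(D_r)}\big), \tag{8}
$$

$$
\|\zeta^2v\|_{\mathcal F}\le C\|v\|_{L^2(D_r)}^{1/4}|v|_r^{3/4}, \tag{9}
$$

$$
[v]_{r-s}\le Ce^{-s}|v|_r\qquad(s\ge1). \tag{10}
$$

*Proof.* Fix $t$, and let $\|\cdot\|_2$ be the $L^2$-norm on the disc $\{\zeta>0\}$. Set

$$
a_j=\|\zeta^j\nabla^jv\|_2,\qquad E=\sum_{j=0}^3\big(a_j+\|\zeta^3\nabla^jv\|_2\big).
$$

Then $\|\zeta^m\nabla^jv\|_2\le E$ for $j\le m\le3$. For $1\le i\le3$ we have $|\nabla^i\zeta|\le C\gamma(1+\zeta)$ on the disc, and thus $|\nabla^i\eta|\le C\gamma(\zeta^3+\zeta^{3-i})$. Consequently,

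$$
\big\||\nabla^i\eta|\,|\nabla^jv|\big\|_2\le C\gamma E\qquad(i\ge1,\ i+j\le3). \tag{11}
$$

By the Leibniz rule, $\sum_j\|\zeta^3\nabla^jv\|_2\le C\|\eta v\|_{H^3}+C\gamma E$. For $j=1,2$, integration by parts yields

$$
a_j^2\le C\int\zeta^{j-1}|\nabla^{j-1}v|\,\Big(\zeta^{j+1}|\nabla^{j+1}v|+(\zeta^j+\zeta^{j+1})|\nabla^jv|\Big)\le Ca_{j-1}E .
$$

Hence $a_1+a_2\le Ca_0^{1/4}E^{3/4}$. By Young's inequality and smallness of $\gamma$,

$$
E\le C(\|\eta v\|_{H^3}+a_0).
$$

The commutator in (8) and its gradient consist of terms covered by (11). Integration in time proves (8).

Hölder's inequality gives $\|\zeta^mv\|_2\le a_0^{1-m/3}E^{m/3}$ for $m=1,2$, and $\|\zeta^2\nabla v\|_2^2\le a_1E$. Therefore $\|\zeta^2v\|_{H^1}\le Ca_0^{1/4}E^{3/4}$, and Hölder's inequality in time proves (9).

For (10), take a smooth $\chi$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[0,\infty)$. The functions

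$$
\frac{(e^{\sigma-s}-1)_+^3}{(e^\sigma-1)^3}\qquad\text{and}\qquad\frac{\chi(\sigma-s)}{(e^\sigma-1)^3},
$$

taken to be zero for $\sigma\le\frac12$, are bounded by $Ce^{-s}$ together with their first three derivatives. At $\sigma=r-\phi$ they are thus multipliers of norm at most $Ce^{-s}$ on $\mathcal Z$ and $\mathcal F$. The first turns $\eta$ into the weight for $r-s$. The second turns $\eta v$ into a function that equals $v$ on $D_{r-s}$. □

From (7) and (8) we obtain $\|\eta\Delta v\|_{\mathcal F}\le C|v|_r$ and, for smooth $a$,

$$
\|\eta\Delta(av)\|_{\mathcal F}+\|\eta a\Delta v\|_{\mathcal F}+\|\eta v\Delta a\|_{\mathcal F}+\|\eta\nabla\cdot(a\nabla v)\|_{\mathcal F}\le C\|a\|_{\mathcal Z,r}|v|_r. \tag{12}
$$

For the first term, apply (8) to $av$. For the last, use $2\nabla\cdot(a\nabla v)=\Delta(av)+a\Delta v-v\Delta a$.

### 3.2. Estimates in the cold region

We call $v$ *cold on $D_r$* if $[v]_r\le\varepsilon$. We take $\varepsilon\le1$ so small that, by (7), coldness implies

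$$
|v|\le\min\{1,Y\}\sqrt{d/c}\quad\text{on }D_r,\text{ in the original units.} \tag{13}
$$

For cold $y$, the scaled conductivity on $D_r$ is thus $1+y^2$, whichever $\psi$ is used.

**Lemma 3.2.** *There are $\gamma,\varepsilon>0$, depending only on $\alpha$ and $Y$, with the following property. Let $y,p$ be cold on $D_r$, and let $v\in\mathcal S$ vanish on $D_r\cap\{t=0\}$. Then, in both scalings,*

$$
|v|_r\le C\big(\|\eta Av\|_{\mathcal F}+\|v\|_{L^2(D_r)}\big). \tag{14}
$$

*In the general case, for $\beta\in\{0,1/\alpha\}$ and $q\in\mathcal S$ with $q(1)=0$,*

$$
|v|_r+|q|_r\le C\big(\|\eta(Av-\beta q)\|_{\mathcal F}+\|\eta(A^*q+Nv)\|_{\mathcal F}+\|v\|_{L^2(D_r)}+\|q\|_{L^2(D_r)}\big). \tag{15}
$$

*Proof.* We begin with (15). On $(0,1)\times\mathbb R^2$ consider

$$
(\partial_t-\Delta)V_1-\beta V_2=G_1,\qquad(-\partial_t-\Delta)V_2+(1-\vartheta\alpha\Delta)V_1=G_2, \tag{16}
$$

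with $V_1(0)=V_2(1)=0$. The spatial Fourier transform replaces $-\Delta$ by a number $\lambda\ge0$. The operator $S_\lambda=(\partial_t+\lambda)^{-1}$ has norm at most $2/(1+\lambda)$ on $L^2(0,1)$. With $m=1+\vartheta\alpha\lambda$, elimination gives

$$
(I+\beta mS_\lambda^*S_\lambda)\hat V_2=S_\lambda^*\hat G_2-mS_\lambda^*S_\lambda\hat G_1,\qquad \hat V_1=S_\lambda(\hat G_1+\beta\hat V_2).
$$

The operator on the left is at least $I$. Hence $(1+\lambda)\hat V_i$, and then $\partial_t\hat V_i$, are bounded in $L^2(0,1)$ by a constant times the norms of $\hat G_1,\hat G_2$. Using also $\sup_t|\hat V_i|^2\le2\|\hat V_i\|_{L^2}\|\partial_t\hat V_i\|_{L^2}$, we get

$$
\sum_i\big(\|V_i\|_{\mathcal Z}+\|\partial_tV_i\|_{\mathcal F}\big)\le C\sum_i\|G_i\|_{\mathcal F}.
$$

Now take $V_1=\eta v$ and $V_2=\eta q$. By (7), (8) and (12), the right-hand sides in (16) differ from $\eta(Av-\beta q)$ and $\eta(A^*q+Nv)$ by at most $C(\gamma+\varepsilon^2)(|v|_r+|q|_r)$ in $\mathcal F$. For small $\gamma,\varepsilon$ this term is absorbed, which proves (15).

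For (14), note that either $\phi_t=0$ and $T=1$, or $\phi_t=1$. In both cases $(\partial_t+\lambda+3\phi_t)^{-1}$ has norm at most $2/(1+\lambda)$ on $L^2(0,T)$. The same Fourier estimate therefore applies to

$$
(\partial_t-\Delta+3\phi_t)(\eta v)=\eta Av+\eta\Delta(y^2v)-\big(\Delta(\eta v)-\eta\Delta v\big)-3\phi_t\zeta^2v .
$$

Since $\eta v_t=(\eta v)_t+3\phi_t(\eta+\zeta^2)v$, it gives

$$
|v|_r\le C\|\eta Av\|_{\mathcal F}+C(\gamma+\varepsilon^2)|v|_r+C\|\zeta^2v\|_{\mathcal F}+\|v\|_{L^2(D_r)}.
$$

We conclude by (9), Young's inequality and absorption. □

From now on, $\gamma$ and $\varepsilon$ are fixed.

## 4. Localization of Inexact Solves

This section concerns the general scaling. The norm of $H$ depends on the heated region and may be very large. The next estimate involves neither this norm nor the degree of the polynomial.

**Lemma 4.1.** *Let $y,p$ be cold on $D_r$, let $b\in\mathcal S$, and put $w=\pi(H)b$. Then*

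$$
|w|_r\le\Lambda^Ce^{C\ell(\pi)}\big(|b|_r+\|b\|+\|w\|\big).
$$

*Proof.* For $h\in\mathcal S$, apply (15) with $\beta=0$, $v=Sh$ and $q=-S^*Nv=\alpha(h-Hh)$. By (2) and (6),

$$
|Hh|_r\le C_0|h|_r+\Lambda^C(\|h\|+\|Hh\|), \tag{17}
$$

where $C_0\ge1$ is independent of $c,d,R$.

Let $K=2C_0$ and $B=\max_{|z|=2K}|\pi(z)|$. By (5), $B\le2e^{2K\ell(\pi)}$. The coefficients of $\pi$ satisfy $|\pi_i|\le B(2K)^{-i}$ by Cauchy's estimate. The Horner polynomials

$$
\pi^{[j]}(z)=\sum_{i\ge j}\pi_iz^{i-j}=z^{-j}\Big(\pi(z)-\sum_{i<j}\pi_iz^i\Big)
$$

therefore satisfy

$$
|\pi^{[j]}(z)|\le K^{-j}\big(|\pi(z)|+2B\big)\qquad(z\in\mathbb R).
$$

Here we use the first representation for $|z|\le K$ and the second for $|z|>K$. For $h_j=\pi^{[j]}(H)b$, the spectral theorem gives

$$
\|h_j\|\le K^{-j}(\|w\|+2B\|b\|).
$$

The identity $Hh_{j+1}=h_j-\pi_jb$ gives a bound of the same kind for $\|Hh_{j+1}\|$. Thus (17) yields

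$$
|h_j|_r\le C_0|h_{j+1}|_r+K^{-j}\Lambda^C\big(B|b|_r+B\|b\|+\|w\|\big).
$$

Multiply by $C_0^j$ and sum over $j$. The claim follows, since $h_0=w$, $h_j=0$ for large $j$, and $C_0/K=\frac12$. □

It remains to bound the effective length of a conjugate gradient run. The relevant quantity, the sum of the reciprocal Ritz values, is familiar from the regularization theory of conjugate gradients [5]. We include the short argument that we need.

**Lemma 4.2.** *Let $H\ge\mu I$ with $\mu>0$, and let $\pi(H)b$ be the $m$-th conjugate gradient iterate for $Hw=b$, started at zero. If iterate $m-1$ has relative energy error at least $1/R$, then $\ell(\pi)\le5\mu^{-1}\log R$.*

*Proof.* Let $\varrho(\lambda)=\prod_j(1-\lambda/\theta_j)$ be the residual polynomial of iterate $k$. Its zeros are the Ritz values, so $\theta_j\ge\mu$. Put $\tau_k=\sum_j1/\theta_j$.

With respect to the spectral measure $\omega$ of $b$, $\varrho$ is orthogonal to all polynomials of lower degree. For $z=\mu/2$, orthogonality to $(\varrho(\lambda)-\varrho(z))/(\lambda-z)$ gives

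$$
\int\frac{\varrho(\lambda)^2}{\lambda-z}\,d\omega=\varrho(z)\int\frac{\varrho(\lambda)}{\lambda-z}\,d\omega .
$$

By the Cauchy–Schwarz inequality, the left side is at most $\varrho(z)^2\int(\lambda-z)^{-1}d\omega$. Since $\lambda^{-1}\le(\lambda-z)^{-1}\le2\lambda^{-1}$ on the spectrum and $0<\varrho(z)\le e^{-z\tau_k}$,

$$
\int\frac{\varrho(\lambda)^2}{\lambda}\,d\omega\le2e^{-\mu\tau_k}\int\frac{d\omega}{\lambda}.
$$

These integrals are the squared energy errors of iterates $k$ and $0$. Hence $\tau_{m-1}\le\mu^{-1}\log(2R^2)$. Interlacing of Ritz values gives $\tau_m\le\tau_{m-1}+1/\mu$. Finally, $\ell(\pi)\le\tau_m$ and $R\ge2$. □

## 5. Lower Bounds

We compare the spreading of feasible states with that of the computed functions.

### 5.1. Spreading of feasible states

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near the supports of $y_0$ and $y_d$. Let $G=\operatorname{supp}\Delta\chi$. Let $\rho>0$ be the distance of $G$ from the union of these two supports and $\partial\Omega$.

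**Lemma 5.1.** *There are $T_0,c_0,\delta_0>0$, depending only on $\alpha,y_0,y_d$, such that for $c\ge c_0$, $d\in(0,1]$ and $\Sigma=(0,T_0/c)\times G$,*

$$
\|y\|_{L^2(\Sigma)}\ge3\delta_0/\sqrt c\qquad\text{for all }y\in\mathcal Y.
$$

*Proof.* Since $\|y^\circ\|\le\|y_0\|_{L^2(\Omega)}$, the bound on $f$ gives $\|u\|\le C$. Put $a(t)=\|y(t)\|_{L^2(\Omega)}$. Testing the state equation with $y$ and applying the Poincaré inequality to $y^2$ yields

$$
\tfrac12(a^2)'+\frac cC\int_\Omega y^4\le a\,\|u(t)\|_{L^2(\Omega)}.
$$

It follows that $c\|y^2\|^2\le C$, and that $a'\le-\sigma ca^3+\|u(t)\|_{L^2(\Omega)}$ wherever $a>0$, with a fixed $\sigma>0$. The function $(2\sigma ct)^{-1/2}+\int_0^t\|u\|_{L^2(\Omega)}$ is a supersolution, so

$$
a(t)\le(2\sigma ct)^{-1/2}+C\sqrt t .
$$

Next, test the state equation with $\chi$ and integrate up to $t_1=T_0/c$. This gives

$$
\Big|\int_\Sigma\Phi(y)\Delta\chi\Big|\ge\Big|\int_\Omega y_0\Big|-CT_0^{-1/2}-C\sqrt{T_0/c}.
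$$

Choose first $T_0$ and then $c_0\ge\max\{1,T_0\}$ so large that the right side is at least $\frac12|\int_\Omega y_0|$. The left side is at most

$$
C\big(d+c\|y^2\|\big)\|y\|_{L^2(\Sigma)}\le C\sqrt c\,\|y\|_{L^2(\Sigma)}.\qquad\square
$$

### 5.2. Spreading of the iterates

**Lemma 5.2.** *Suppose that all available functions are cold on $D_r$. In the general case, every function $h$ appended by the next solve satisfies*

$$
|h|_r\le\Lambda^Ce^{C\ell},
$$

*where $\ell=\ell(\pi)$ for (S4) and $\ell=0$ otherwise. In the forward case the same holds for (S1).*

*Proof.* The data vanish on $D_r$. By (7) and (12), every source satisfies $\|\eta g\|_{\mathcal F}\le CR$. We use (6) for the unweighted terms in Lemma 3.2.

For (S1), apply (14). For (S2), apply (15) with $v=0$ and $\beta=0$.

For (S3), the identity $q=\alpha w-g_u$ gives $\|q\|_{L^2(D_r)}\le\Lambda^C$. Moreover, $Av-q/\alpha=g_p+g_u/\alpha$. So (15) with $\beta=1/\alpha$ bounds $|v|_r$ and $|q|_r$, and hence $|w|_r$.

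For (S4), (2) gives $\|\bar v\|=\|v-Sw\|\le CR/d$. The function $\bar q=S^*(g_y-N\bar v)=\alpha b-g_u$ satisfies $\|\bar q\|_{L^2(D_r)}\le\Lambda^C$. Applying (15) to $(\bar v,\bar q)$ with $\beta=0$ gives $|b|_r\le\Lambda^C$. Lemma 4.1 now bounds $|w|_r$. The bound for $v$ follows from (14) and $Av=g_p+w$. The bound for $q$ follows from (4) and (5). □

**Theorem 5.3.** *There are $c_0,\delta_0,C>0$, depending only on $\alpha,y_0,y_d$, such that the following holds for all $c\ge c_0$, $d\in(0,1]$ and $R\ge2$. Suppose that after $n$ solves an $R$-bounded linearization method has an available function $y$ with*

$$
\operatorname{dist}_{L^2(Q)}(y,\mathcal Y)\le\delta_0/\sqrt c . \tag{18}
$$

*Then*

$$
n\log(Rc/d)+\sum\ell(\pi)\ge\frac1{C\sqrt d}. \tag{19}
$$

*If all solves are of type (S1), then*

$$
n\log(Rc/d)\ge\frac{c}{Cd}. \tag{20}
$$

*Proof.* We use the general scaling for (19). For (20) we use the forward scaling with $C_*=2T_0/(\gamma\rho)$, and enlarge $c_0$ so that $L\le\sqrt d$. Fix $x_*\in G$ and put $r_0=\gamma\rho/L$. Then $D_{r_0}$ lies over the disc of radius $\rho$ about $x_*$, so Section 3 applies to all $r\le r_0$.

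Consider the property

$$
\sum_{h\text{ in the list}}[h]_r\le\varepsilon/R. \tag{21}
$$

It holds initially with $r=r_0$, and it implies that all available functions are cold on $D_r$. After a further solve, Lemma 5.2 gives $\sum_h|h|_r\le\Lambda^Ce^{C\ell}$. By (10), decreasing $r$ by $C_1(\log\Lambda+\ell)$ restores (21), for a suitable constant $C_1$. After $n$ solves, (21) therefore holds with $r=r_0-C_1W$.

Assume that $C_1W<r_0/2-1$, so that $r>1+r_0/2$. Consider the segment $(0,T_0/c)\times\{x_*\}$ in the original variables. On it, $\phi=1$ in the general case. In the forward case,

$$
\phi\le1+\frac{T_0d}{cL^2}=1+\frac{r_0}2 .
$$

Thus the segment lies in $D_r$. Since $x_*\in G$ was arbitrary, (13) gives $|y|\le c^{-1/2}$ on $\Sigma$. We enlarge $c_0$ so that $|\Sigma|\le\delta_0^2$. Then $\|y\|_{L^2(\Sigma)}\le\delta_0/\sqrt c$, which contradicts (18) and Lemma 5.1.

Hence $C_1W\ge r_0/2-1$. The zero function violates (18), so $n\ge1$ and $W\ge\log2$. Together these give $W\ge r_0/C$. Finally, $r_0=\gamma\rho/\sqrt d$ in the general case and $r_0=\gamma^2\rho^2c/(2T_0d)$ in the forward case. □

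## 6. Sharpness of the Exponents

In this section we construct two linearization methods that reach (18) by approximating $y^\circ\in\mathcal Y$. Both linearize only at zero. We write $A_0=\partial_t-d\Delta$, with solution operators $S_0$ and $S_0^*$.

Choose $\psi$ as in Section 2.1 with $Y^2\le\psi'\le2Y^2$ outside $[-Y,Y]$. Let $\Psi'=\psi$ and $\bar\kappa=2cY^2$. The functional

$$
\mathcal B(y)=c\int_Q\Psi(y)-\Psi(y^\circ)-\psi(y^\circ)(y-y^\circ)
$$

is convex and nonnegative, and it vanishes at $y^\circ$. Its gradient $g(y)=c(\psi(y)-\psi(y^\circ))$ is $\bar\kappa$-Lipschitz on $L^2(Q)$.

Put $\langle v,w\rangle_{-1}=\langle(-\Delta)^{-1}v,w\rangle$. For $v\in\mathcal S$ with $v(0)=0$, let $\|v\|_*=\|A_0v\|_{-1}$, with scalar product $\langle\cdot,\cdot\rangle_*$. Duhamel's formula and integration in time give

$$
\|v\|_{-1}\le\|v\|_*,\qquad d\|v\|^2\le\langle A_0v,v\rangle_{-1}\le\|v\|_*^2. \tag{22}
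$$

### 6.1. State solves only

**Proposition 6.1.** *For $c\ge c_0$ and $d\in(0,1]$, a method with $R\le C(c/d)^{1/2}$ reaches (18) with at most $C(c/d)\log(2c/d)$ solves of type (S1).*

*Proof.* We use the damped simplified Newton method with $\nu=d/(\bar\kappa+d)$. Starting from $y=0$, it replaces $y$ by $y+v$, where

$$
A_0v=-\nu\big(y_t-\Delta\Phi(y)\big),\qquad v(0)=\nu(y_0-y(0)).
$$

With $e=y-y^\circ$, $g=g(y)$ and $w=S_0(-\Delta g)$, this means $v=-\nu(e+w)$. By (22), $\langle g,w\rangle\ge d\|w\|^2$. By convexity, $\langle g,e\rangle\ge\mathcal B(y)$.

The functional $J(y)=\mathcal B(y)+\frac d2\|e\|^2$ has gradient $g+de$, and

$$
\langle g+de,e+w\rangle\ge\mathcal B(y)+d\big(\|e\|^2+\|w\|^2+\langle e,w\rangle\big)\ge J(y)+\tfrac d2\|e+w\|^2 .
$$

This gradient is $(\bar\kappa+d)$-Lipschitz, so the choice of $\nu$ gives $J(y+v)\le(1-\nu)J(y)$. After $k$ steps,

$$
\|e\|^2\le\nu^{-1}(1-\nu)^k\|y^\circ\|^2 .
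$$

This bounds both the number of steps and their norms. □

### 6.2. State and adjoint solves

The second method applies Nesterov's acceleration [9] in the norm $\|\cdot\|_*$. The splitting into a gradient and a monotone operator follows the idea of [4].

**Proposition 6.2.** *For $c\ge c_0$ and $d\le c^{-5}/C$, a method with $R\le C(c/d)^{3/2}$ reaches (18) with at most $Cc^{3/2}d^{-1/2}$ solves of types (S1) and (S2).*

*Proof.* Let $h=d/(4\bar\kappa)$, $a_k=(k+1)h$ and $\Gamma_k=k(k+1)h/2$. Let $y^0=z^0$ solve $A_0z^0=0$, $z^0(0)=y_0$, and iterate

$$
\begin{aligned}
\tilde y^k&=(\Gamma_ky^k+a_kz^k)/\Gamma_{k+1},&
q^k&=-a_kS_0^*\big(A_0z^k-c\Delta\psi(\tilde y^k)\big),\\
z^{k+1}&=z^k+v^k,\quad v^k=S_0q^k,&
y^{k+1}&=(\Gamma_ky^k+a_kz^{k+1})/\Gamma_{k+1}.
\end{aligned}
$$

The argument of $S_0^*$ is a source, since $c\psi(y)=\Phi(y)-\kappa(0)y$. With $e^k=z^k-y^\circ$ and $g^k=g(\tilde y^k)$, it equals $A_0e^k-\Delta g^k$.

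Smoothness and convexity of $\mathcal B$ give

$$
\Gamma_{k+1}\mathcal B(y^{k+1})\le\Gamma_k\mathcal B(y^k)+a_k\langle g^k,e^{k+1}\rangle+\frac{\bar\kappa a_k^2}{2\Gamma_{k+1}}\|v^k\|^2 .
$$

By $a_k^2\le2h\Gamma_{k+1}$ and (22), the last term is at most $\frac14\|v^k\|_*^2$. Since $S_0$ commutes with $\Delta$, the definition of $v^k$ and (22) yield

$$
\begin{aligned}
a_k\langle g^k,e^{k+1}\rangle&=-\langle v^k,e^{k+1}\rangle_*-a_k\langle A_0e^k,e^k+v^k\rangle_{-1}\\
&\le\tfrac12\big(\|e^k\|_*^2-\|e^{k+1}\|_*^2-\|v^k\|_*^2\big)+a_k^2\|e^k\|_*^2+\tfrac14\|v^k\|_*^2 .
\end{aligned}
$$

Thus $V_k=\Gamma_k\mathcal B(y^k)+\frac12\|e^k\|_*^2$ satisfies $V_{k+1}\le(1+2a_k^2)V_k$. The energy identity for $y^\circ$ gives

$$
2V_0=\|c(y^\circ)^2\nabla y^\circ\|^2\le cY^2\int_Q\kappa(y^\circ)|\nabla y^\circ|^2\le Cc .
$$

As long as $h^2k^3\le1$, we therefore have $V_k\le Cc$ and $\mathcal B(y^k)/c\le C/(hk^2)$.

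Since $\psi'(s)\ge\min\{s^2,Y^2\}$, Taylor's formula gives

$$
\int_Q\min\{|y-y^\circ|^4,|y-y^\circ|^2\}\le C\mathcal B(y)/c .
$$

Hence $\|y^k-y^\circ\|^2\le C(hk^2)^{-1/2}$ once $hk^2\ge1$, and (18) holds for $k=\lceil Cch^{-1/2}\rceil$. For this $k$, the assumption on $d$ gives $h^2k^3\le Cc^{5/2}d^{1/2}\le1$.

It remains to bound the list entries. By (22), $\|e^j\|+\|v^j\|\le C(c/d)^{1/2}$ during the run. The time-reversed form of (22) gives

$$
\|q^j\|\le a_j\big(d^{-1/2}\|e^j\|_*+d^{-1}\|g^j\|\big)\le C(c/d)^{3/2}.
$$

All iterates are combinations of $z^0$ and the $v^j$ with coefficients in $[0,1]$. □

**Corollary 6.3.** *Fix $c\ge c_0$ and let $R=d^{-2}$. As $d\to0$, the least number of solves of types (S1)–(S3) with which an $R$-bounded linearization method reaches (18) is $d^{-1/2+o(1)}$. With solves of type (S1) alone, it is $d^{-1+o(1)}$.*

*Proof.* Combine Theorem 5.3 with Propositions 6.1 and 6.2. □

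In this class, adjoint solves thus give a quadratic saving even for the uncontrolled initial value problem. Updating the Jacobian saves at most logarithmic factors.

## 7. Application to the Composite Step Method

Finally, we apply Theorem 5.3 to Algorithm 4 of [12]. We run it in function space from $(y,u,p)=0$, with the scalar product of [12, Section 7.1]. The constraint preconditioner is that of [12, Section 7], with the control block $\alpha I$ in place of its discrete diagonal. In other words, it is the operator in (3) with $N$ replaced by zero.

**Lemma 7.1.** *The PPCG iterates for (3), started at $(\bar v,0,0)$, have the form (4), where $\pi$ is the conjugate gradient polynomial for $Hw=b$.*

*Proof.* The initial residual is $(g_y-N\bar v,g_u,0)$, and preconditioning maps it to $(Sb,b,\alpha b-g_u)$. The preconditioned system operator acts by

$$
(Sw,w,q)\mapsto(SHw,\ Hw,\ q+S^*NSw).
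$$

It thus applies $H$ to the control and leaves $\alpha w-q$ unchanged. On triples $(Sw,w,q)$, the quadratic forms of the system operator and of the preconditioner are $\alpha\langle Hw,w\rangle$ and $\alpha\|w\|^2$. The PPCG coefficients are therefore those of conjugate gradients for $Hw=b$, and (4) follows. □

Write $x=(y,u)$. All computed multipliers satisfy $p(1)=0$, and $p(0)$ is the multiplier of the initial condition. The gradient of the Lagrangian $\mathcal L$ is then $\mathcal L_x=(y-y_d+A^*p,\ \alpha u-p)$. The four substeps are the following instances of (3).

| Substep | $\vartheta$ | $(g_y,g_u)$ | $g_p$ | $v_0$ |
|---|---|---|---|---|
| multiplier correction | $1$ | $-\mathcal L_x$ | $0$ | $0$ |
| normal step | $1$ | $0$ | $u-y_t+\Delta\Phi(y)$ | $y_0-y(0)$ |
| tangential step | in $[0,1)$ | $-(1-\vartheta)(\mathcal L_x+\mathcal L_{xx}\delta n)$ | $0$ | $0$ |
| simplified normal step | $1$ | $0$ | $\Delta\big(\Phi(y+\delta y)-\Phi(y)-\kappa(y)\delta y\big)$ | $0$ |

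Here $\delta n$ is the damped or undamped normal step, and $\delta y$ is the state component of the trial step. Values $\vartheta>0$ in the tangential step describe the convexification of [12, Section 3.2].

**Theorem 7.2.** *Let $c\ge c_0$, $d\in(0,1]$, $R\ge2$ and $\mu\in(0,1]$. Consider the method above with arbitrary rules for damping, convexification, acceptance and inner termination. Assume the following.*

1. *The damping factors and the $L^2(Q)$-norms of the primal parts of the four substeps are at most $R$. In each PPCG run, $\|b\|\le R$.*
2. *Each system is solved exactly, or by a PPCG run that stops at the latest when its energy error falls below $1/R$ times the initial one.*
3. *In each tangential PPCG run, $H\ge\mu I$.*

*If the state of the $k$-th outer iterate satisfies (18), in particular if it lies within $\delta_0/\sqrt c$ of a globally optimal state, then*

$$
k\ge\frac{\mu}{C\sqrt d\,\log(Rc/d)} . \tag{23}
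$$

*Suppose instead that the tangential runs are not subject to assumptions 2 and 3, but have final Ritz values at least $1/R$. Then (23) holds with $\mu=1$ for the sum of $k$ and the number of tangential PPCG iterations.*

*Proof.* Each iterate is a linear combination of earlier substeps, with coefficients that are damping factors or equal to one. By induction, $y(0)\in\mathbb Ry_0$. Exact solutions of (3) belong to $\mathcal S$ by parabolic bootstrapping in $w=b-\alpha^{-1}S^*NSw$. Rejected trial steps and discarded inner runs affect only the choice of scalars, so we may omit them. By the table and Lemma 7.1, the first $k$ outer iterations form a $CR$-bounded linearization method with at most $4k$ solves.

For $\vartheta=1$ we have $N\ge0$, and hence $H\ge I$. Under assumptions 2 and 3, Lemma 4.2 therefore gives $\ell(\pi)\le5\mu^{-1}\log R$ for every PPCG run. Inserting this in (19) proves (23).

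For the last assertion, a run of $m$ iterations with Ritz values at least $1/R$ has $\ell(\pi)\le m\log(1+R)$. We apply (19) again. □

**Remark 7.3.** The upper bounds of Section 6 concern the task (18) and the class of Definition 2.1. We have not proved that the composite step method itself attains (23), or that an optimal control can be computed at that cost. Nor does (23) predict the individual counts in [12], which were obtained on a fixed mesh.

**Remark 7.4.** Theorem 5.3 does not cover continuation in $d$, an initial guess that already heats the domain, nonlinear state solves, or linearizations with an enlarged conductivity as in [7]. Under the assumptions of Theorem 7.2, an iteration count that is robust in $d$ requires a change to the starting point or to the subproblems. It cannot be obtained from damping and termination rules alone.
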